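\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rankings by Independent Random Scores Can Be Made Always Nearly Group Fair
Without Changing Any Item's Rank Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to randomize a ranking is to give each item an independent random score and sort.
Plackett--Luce rankers have this form, and so does merit-based individual fairness when merits are independent.
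Such a policy can represent each group correctly on average while its individual draws do not.
We show that this can be repaired without changing the rank distribution of any item.
Take $n$ items with arbitrary independent scores and $p$ arbitrarily overlapping groups, with each item in at most $d$ groups.
There is a distribution over rankings with \emph{exactly} the same item--position probabilities in which \emph{every} ranking has, in \emph{every} prefix, the expected number of members of each group up to an additive $O(\log^5(n+p)+\sqrt d\,\log^2(n+p))$.
If the score distributions are given as finite rational lists, it can be sampled exactly in expected polynomial time.
Independence cannot be dropped: one coin shared by the scores can force an error of $n/4$ with two groups.
The factor $\sqrt d$ is also necessary.
\end{abstract}

\section{Introduction}

A ranking system rarely knows how good its items are.
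Singh, Kempe, and Joachims \cite{SKJ21} argue that it should therefore put an item in the top $t$ with at least the probability that the item's merit is among the $t$ largest.
At full strength, this requirement fixes the probability of every item--position pair.
It is met by drawing merits from their posterior and sorting.
Many other stochastic rankers also sort random scores; the Plackett--Luce model is the case of independent Gumbel noise.

Group fairness concerns each ranking that is shown.
A quota on the top $t$ positions \cite{CSV18} is not met by one ranking with too few members of a group and another with too many.
Gorantla, Mehrotra, Deshpande, and Louis \cite{GMDL23} asked whether individual guarantees, which hold in expectation, can be combined with group guarantees that hold always.
They achieve this for disjoint or nested groups by cutting the ranking into blocks.
Their algorithm preserves the probability that an item lands in a block, meets the quotas of each block exactly, and retains a fraction of the optimal utility.

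Blocks are used for a reason.
A matrix of item--position probabilities can meet every quota in expectation and still not be a mixture of fair rankings \cite[Fact A.1]{GMDL23}.
The unavoidable violation can even be linear in the number of items.
But the matrices that motivate the problem, including those in the generative model and the experiments of \cite{GMDL23}, come from independent merits.
Even for these, the obvious repairs fail.

\begin{example}[\textbf{Rejection and reweighting do not suffice}]\label{ex}
One group has $k$ items with known scores in $(0,1)$.
The other has $k$ items, each scoring $0$ or $1$ by its own fair coin.
If $N$ coins show $1$, the top $t\le k$ contains $(t-N)^+$ members of the first group.
If $N\ge k/2-\sqrt k$, this count is $\Omega(\sqrt k)$ below its expectation at the prefix $t=N$.
Otherwise it is at least $\sqrt k$ above its expectation at $t=k$.
So every ranking that sorting can produce has error $\Omega(\sqrt k)$ on some prefix.
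\end{example}

\noindent This leads to our question.
\emph{If scores are independent, can one keep the entire rank distribution of every item while every sampled ranking has nearly the expected composition in every prefix?}

\subsection{Our Contributions}

We answer this affirmatively for all independent score distributions and all families of groups (Theorem~\ref{thm:main}).
For $n$ items and $p$ groups, with each item in at most $d$ groups, the error of every sampled ranking is
\[
O\big(\log^5(n+p)+\sqrt d\,\log^2(n+p)\big).
\]
The scores may be discrete, multimodal, deterministic, or on very different scales.
There are no blocks, and the groups may overlap in any way.
Since the item--position probabilities are unchanged, so are all expected exposures and all linear utilities, for all position discounts at once.
For explicitly listed finite score distributions, we give an exact sampler with polynomial expected running time.

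We are not aware of an earlier $o(n)$ bound that holds for every draw and preserves these probabilities, even for two groups.
For dependent scores no such bound exists, and for independent scores an error of order $\sqrt d$ can be forced (Theorem~\ref{thm:lower}).

One ingredient does not involve scores.
It is a Birkhoff--von Neumann theorem in which the permutations are balanced on every stretch of positions where the rows of the matrix vary slowly (Theorem~\ref{thm:smooth}).

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the problem.
Section~\ref{sec:results} states the results, Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:proofs} gives the proofs.
Section~\ref{sec:limits} discusses what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Individually fair ranking.}
Singh and Joachims \cite{SJ18} and Singh et al.\ \cite{SKJ21} optimize over doubly stochastic matrices and sample from a Birkhoff--von Neumann decomposition.
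This preserves all marginals but does not control the composition of a draw.

\paragraph{Group fair ranking.}
Celis, Straszak, and Vishnoi \cite{CSV18} compute a single ranking under prefix quotas, and Ando and Yokoi \cite{AY26} treat matroid constraints on prefixes.
The samplers of \cite{GDL23,GBDL23} satisfy quotas for disjoint groups in every draw.
The second of these modifies the Plackett--Luce model by first drawing a fair pattern of groups.
It defines a new policy, whose marginals in general differ from those of the original one.

\paragraph{Both kinds of fairness.}
The closest work is \cite{GMDL23}, and we borrow its idea of assigning items to blocks before assigning them to positions.
Its block quotas hold with no error, which ours do not.
In exchange, we preserve the marginals at every position, control all prefixes, allow arbitrary overlaps, and leave utility unchanged.
Garc\'ia-Soriano and Bonchi \cite{GB21} meet prefix quotas for disjoint groups in every draw while controlling one expected value per item.

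\paragraph{Rounding with exact marginals.}
Fractional assignments can be implemented under two laminar families of constraints \cite{BCKM13}; see \cite{GPP22} for cumulative constraints and \cite{AN20} for further constraints that hold approximately with high probability.
Items, positions, and group prefixes do not form two laminar families.
Long alternating cycles are a known obstruction in this situation; see, e.g., \cite[Appendix A.1.3]{AS26}.
Our proof uses bit-by-bit rounding \cite{LSV86}, short cycle decompositions \cite{CGP18}, vector balancing \cite{Ban98,BDGL18}, decomposition by the ellipsoid method \cite{GLS88,CV02}, and a Bernoulli factory \cite{Hub16}.
Its treatment of rare events is in the spirit of the absorbing method \cite{RRS06}.

\section{Preliminaries and Model}\label{sec:model}

\paragraph{Rankings.}
There are $n$ items and $n$ positions.
A ranking is a permutation matrix $R$, with $R_{it}=1$ if item $i$ is in position $t$.
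To display fewer positions, truncate the ranking.
The \emph{marginal} of a distribution over rankings is the doubly stochastic matrix $\E[R]$.
For a matrix $Y$, a set $G$ of items, and a set $J$ of positions, write $Y(G,J)=\sum_{i\in G,\,t\in J}Y_{it}$.

\paragraph{Scores.}
The items have independent real scores $\rho_1,\dots,\rho_n$.
Sort them in decreasing order, breaking ties uniformly at random, and let $D$ be the marginal of the resulting ranking.
Suppose a policy places every item in every top $t$ with at least the probability given by $D$.
For both the policy and $D$, these probabilities sum over items to $t$, so they are equal.
Thus the requirement of \cite{SKJ21}, at full strength, says precisely that the marginal is $D$.

\paragraph{Groups.}
The groups $G_1,\dots,G_p\subseteq[n]$ are arbitrary, and each item lies in at most $d\ge1$ of them.
We write $\lambda=\ln(n+p)$.

\begin{definition}[\textbf{Deviation}]
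The deviation of a ranking $R$ from a matrix $D$ is
\[
\dev(R,D)=\max_{\ell\in[p],\,t\in[n]}\big|R(G_\ell,[t])-D(G_\ell,[t])\big|.
\]
\end{definition}

\begin{problem}\label{prob}
Find a distribution over rankings with marginal exactly $D$ such that $\dev(R,D)$ is small for every $R$ in its support.
\end{problem}

\noindent Expected counts are the natural reference.
If $D$ violates a quota by some amount, then every distribution with marginal $D$ contains a ranking that violates it by at least as much.

\subsection{Challenges in Solving Problem~\ref{prob}}

A rounding method that preserves marginals must move along cycles of the item--position graph.
One long cycle can carry many members of a group across the same prefix.
Nor can unfair rankings of tiny probability be discarded, because some entries of $D$ may arise only from such rankings.
Finally, Example~\ref{ex} shows that a solution may need rankings that no realization of the scores produces.

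\section{Theoretical Results}\label{sec:results}

\subsection{Main Result}

\begin{theorem}[\textbf{Main result}]\label{thm:main}
For any independent scores and any groups, there is a distribution over rankings such that
\begin{itemize}
\item its marginal is exactly $D$, and
\item every $R$ in its support has $\dev(R,D)\le\Delta$, where $\Delta=O(\lambda^5+\sqrt d\,\lambda^2)$.
\end{itemize}
The implied constant is absolute.
If each score distribution is given as a finite list of rational values and probabilities, the distribution can be sampled exactly in expected polynomial time.
\end{theorem}

\noindent An interval is a difference of two prefixes, so we obtain the following.

\begin{corollary}
Suppose that sorting independent scores meets, in expectation, a family of lower and upper group quotas on intervals of positions.
Then there is a policy that meets all of them in every draw up to an additive $2\Delta$.
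It gives each item the same rank distribution as sorting does, and has the same expected utility $\E\sum_{i,t}w_{it}R_{it}$ for every matrix $w$.
\end{corollary}

\subsection{Slowly Varying Matrices}

Fix $\eps=1/100$ and $W=\lceil C_1\lambda^2\rceil$, where $C_1$ is a large absolute constant.
The \emph{roughness} of a nonnegative matrix $Y$ on an interval $J$ of positions is
\[
r_J(Y)=\sum_i\sum_{t\in J}\Big(Y_{it}-(1+\eps)\min_{s\in J}Y_{is}\Big)^+.
\]
It is convex and positively homogeneous in $Y$, and is at most the mass of $Y$ on $J$.
A \emph{cell} is a set $\{(j-1)W+1,\dots,jW\}\subseteq[n]$.
A \emph{run} of $Y$ is a union of two or more consecutive cells such that $r_{B\cup B'}(Y)\le n^{-5}$ for all adjacent cells $B,B'$ in it.

\begin{theorem}\label{thm:smooth}
Let $Y$ be doubly stochastic, and fix a family of disjoint runs of $Y$.
Then $Y$ is a convex combination of rankings $R$ that satisfy
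\[
|R(G_\ell,J)-Y(G_\ell,J)|=O(\sqrt d\,\lambda^2)
\]
for every $\ell$ and every interval $J$ inside one of these runs.
For rational $Y$, the combination can be found in expected polynomial time.
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
In each of the following cases, every distribution with marginal $D$ has a ranking with the stated deviation in its support.
\begin{enumerate}
\item For even $n$, there are two disjoint groups and scores determined by one shared fair coin that force deviation $n/4$.
\item For each power of two $2\le d\le n$, there are $d$ groups and independent scores that force deviation at least $\sqrt d/4$.
\end{enumerate}
\end{theorem}

\subsection{Overview of the Algorithm}

The sampler has four steps, whose terms are defined in Sections~\ref{sec:cond} and~\ref{sec:finish}.
\begin{enumerate}
\item \emph{(Condition)} Draw the scores together with partial information $\omega$ about them.
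If $\omega$ is not good, restart.
Otherwise compute the conditional marginal $D^\omega$.
\item \emph{(Correct)} Add two rankings of very small weight, obtaining the matrix $Z$ in \eqref{eq:Z}.
Let $z$ be its common row sum.
\item \emph{(Accept)} With probability $1-z/2$, restart.
\item \emph{(Decompose)} Apply Theorem~\ref{thm:smooth} to $Z/z$ and sample a ranking from the combination.
\end{enumerate}

\section{Theoretical Overview}\label{sec:overview}

Fix a score threshold and let $V$ be the variance of the number of items above it.
If $V$ is small, few items are in doubt at that threshold, so the corresponding prefix is nearly determined.
If $V$ is large, independence blurs the rank of every item near the threshold over about $\sqrt V$ positions.
This is true even of an item whose own score is known.
So wherever a prefix can be badly unbalanced, the rows of $D$ vary slowly.
The proof turns this observation into an exact statement in three parts.

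\paragraph{Using slow variation.}
By duality it is enough, given any cost matrix, to find one balanced ranking that costs no more than the fractional matrix.
We assign items to cells with small errors in the group counts and in the cell sizes.
Items that have mass in two neighboring cells repair the sizes.
These repairs, and the placement inside cells, distort the marginals.
We arrange for each cell to contain items with opposite preferences under the given costs.
Trading among them gains more than the distortion loses.

\paragraph{Using small variance.}
``Nearly determined'' must become a statement about the support.
We draw two scores per item and reveal where they lie relative to the thresholds of small variance, but not which of them is used.
Typically, only a few items can then cross each such threshold.
At the same time, half of the variance survives in expectation at every threshold, so slow variation is retained.

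\paragraph{Absorbing rare outcomes.}
The revealed information is occasionally atypical.
Take a ranking from such an outcome and a fresh typical ranking.
Add polynomially many copies of the latter, some with one or two scores taken from the former.
We show that the sum splits into rankings that are all close to the typical one.
The added rankings are much more likely than the rare outcome, so their weight can be taken from the rest of the distribution.

\section{Proof of Theoretical Results}\label{sec:proofs}

In proving the upper bounds we assume that $n$ exceeds a large absolute constant, since they are trivial otherwise.

\subsection{Rounding a Flow}

\begin{fact}[\cite{Ban98,BDGL18}]\label{fact:gs}
Given vectors $U_1,\dots,U_r$ of Euclidean norm at most $1$ and vectors $b_1,\dots,b_T$, one can find in expected polynomial time signs $\chi_j\in\{\pm1\}$ with
$|\ip{b_s}{\sum_j\chi_jU_j}|=O(\sqrt{\log 2T})\,\|b_s\|$ for all $s$.
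\end{fact}

\begin{lemma}\label{lem:flow}
Let $x\in[0,1]^E$ be a flow in a directed multigraph, with integer net inflow at every node.
Give each arc $e$ a vector $u_e$ of norm at most $1$, and fix a list of tests $(v,b)$, each consisting of a node and a vector.
Let $N\ge2$ bound the numbers of nodes, arcs, and tests.
Then $x$ is a convex combination of $\mathrm{poly}(N)$ flows $x'\in\{0,1\}^E$ with the same net inflows, each satisfying
\[
\Big|\sum_{e\text{ entering }v}(x'_e-x_e)\ip{u_e}{b}\Big|=O(\log N)\,\|b\|\qquad\text{for every test }(v,b).
\]
For rational data the combination can be found in expected polynomial time.
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2N\rceil$.
By integrality of flows, $x$ is a convex combination of at most $N+1$ flows with the same net inflows, obtained by rounding each entry up or down to a multiple of $2^{-L}$.
This changes a test by at most $\|b\|$.
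We now remove one bit at a time.

Suppose all entries are multiples of $2^{-k}$, where $k\ge1$.
Ignoring directions, the arcs with odd multiples form a multigraph with even degrees.
Remove cycles from it one at a time, as follows.
If a component is a cycle, remove it.
Otherwise, suppressing the nodes of degree two in a nontrivial component leaves minimum degree at least four.
Breadth-first search then finds a simple cycle with only $O(\log N)$ nodes of current degree above two; remove that cycle.
Call these nodes \emph{active} for the cycle.
A node is inactive on at most one of the cycles through it, since it is isolated afterwards.

Orient each cycle.
Give it a vector with one block of coordinates per node.
The block of an active node $v$ is the sum of $\pm u_e$ over the cycle's arcs entering $v$, with the sign recording whether $e$ agrees with the orientation.
All other blocks are zero.
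This vector has norm $O(\sqrt{\log N})$.
Apply Fact~\ref{fact:gs}, placing each test vector in the block of its node, and let $y$ be the signed sum of the unit circulations on the cycles.
Then $y$ changes each test by $O(\log N)\|b\|$, including at most $2\|b\|$ from an inactive visit.

Replace the current flow by the two flows obtained by adding and subtracting $2^{-k}y$, with equal weights.
Their entries are multiples of $2^{-(k-1)}$ in $[0,1]$.
Summing the errors over $k=L,\dots,1$ proves the bound.
There are at most $(N+1)2^L$ final flows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Let $\mathcal F$ be the set of rankings with the required balance.
By the separating hyperplane theorem, it suffices to find, for every cost matrix $w$, some $R\in\mathcal F$ with $\ip wR\le\ip wY$.
An efficient procedure for this also gives the algorithm \cite{GLS88,CV02}.
Indeed, it supplies a violated constraint at every point for the system $\ip w{R-Y}\ge1$, $R\in\mathcal F$.
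The ellipsoid method then finds an infeasible subsystem of polynomial size, and $Y$ lies in the convex hull of its rankings.

Fix $w$.
We construct a random $R\in\mathcal F$ with polynomially many outcomes and $\E\ip wR\le\ip wY$.

\paragraph{Step 1 (Options).}
For a cell $B$ in a run and $t\in B$, put
\[
Y^\flat_{it}=\min\Big\{Y_{it},\,(1+\eps)\min_{s\in B}Y_{is}\Big\},\qquad x_{iB}=\sum_{t\in B}Y^\flat_{it}.
\]
If $x_{iB}>0$, let $q_{it}=Y^\flat_{it}/x_{iB}$, so that $|Wq_{it}-1|\le\eps$.
The mass of $Y-Y^\flat$ on $B$ is at most $n^{-5}$.
Call $i$ \emph{heavy} in $B$ if $x_{iB}\ge n^{-3}$.

For adjacent cells $B,B'$ of a run, let $g_i=\eps\min\{x_{iB},x_{iB'}\}$ if $i$ is heavy in both, and $g_i=0$ otherwise.
Let $f=2\sum_ig_i$.
The roughness bound gives $\sum_i\min_{s\in B\cup B'}Y_{is}\ge(1-n^{-5})/(1+\eps)\ge0.9$.
Hence $0.9W\le\sum_i\min\{x_{iB},x_{iB'}\}\le W$.
Items that are not heavy in both cells contribute at most $n^{-2}$ to this sum, so
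\begin{equation}\label{eq:f}
\eps W\le f\le2\eps W.
\end{equation}

Split the unit mass of item $i$ among the following options.
\begin{itemize}
\item A \emph{fixed} option for each position $t$ outside the runs, of mass $Y_{it}$.
\item A \emph{rough} option for each position $t$ in a run, of mass $Y_{it}-Y^\flat_{it}$.
\item A \emph{light} option for each cell $B$ of a run where $i$ is not heavy, of mass $x_{iB}$.
\item A \emph{shared} option for each adjacent pair $B,B'$ of a run, of mass $2g_i$. It takes $g_i$ from each of $x_{iB}$ and $x_{iB'}$.
\item A \emph{private} option for each cell $B$ where $i$ is heavy. It has the rest of $x_{iB}$, which is at least $(1-2\eps)x_{iB}$.
\end{itemize}
Options of mass zero are omitted.
Rough and light options are called \emph{special}.
Their total mass is less than $1$.

\paragraph{Step 2 (Charges and signs).}
For each cell $B$ of a run, choose numbers $a_i,z_t$ minimizing $\sum_ix_{iB}\sum_{t\in B}|w_{it}-a_i-z_t|$.
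Subtracting $z_t$ from column $t$ of $w$ does not change $\ip w{R-Y}$, so assume $z_t=0$.
Write $\tilde w_{it}=w_{it}-a_i$ and $\|\tilde w_i\|_B=\sum_{t\in B}|\tilde w_{it}|$.
The subgradient condition for optimality gives numbers $s_{it}\in[-1,1]$, for the items with $x_{iB}>0$, such that
\begin{equation}\label{eq:signs}
s_{it}\tilde w_{it}=|\tilde w_{it}|,\qquad\sum_{t\in B}s_{it}=0,\qquad\sum_ix_{iB}s_{it}=0.
\end{equation}

Let $c_{iB}=\sum_{t\in B}q_{it}w_{it}$.
Charge $w_{it}$ for a fixed or rough option, $c_{iB}$ for a light or private option, and $(c_{iB}+c_{iB'})/2$ for a shared option.
The sum of mass times charge over all options is $\ip wY$.

For an adjacent pair with $B$ before $B'$, put $\delta_i=c_{iB}-c_{iB'}$ whenever $g_i>0$.
Let $\theta$ be a median of the $\delta_i$ with weights $g_i$.
There are numbers $s_i\in[-1,1]$ with
\begin{equation}\label{eq:median}
s_i(\delta_i-\theta)=|\delta_i-\theta|,\qquad\sum_ig_is_i=0.
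\end{equation}

\paragraph{Step 3 (Choosing options).}
Make each option an arc leaving its item, with flow equal to its mass.
A fixed option enters its position.
Each run $Q$ has two nodes, $Q$ and $Q^*$.
Its private and shared options enter $Q$, its special options enter $Q^*$, and one arc from $Q^*$ to $Q$ carries the special mass.
All net inflows are integers.
In a $0/1$ flow with the same net inflows, each item chooses one option and each position outside the runs is chosen once.
Each run $Q$ receives exactly $|Q|$ items, at most one of them by a special option.

List the \emph{stations} of a run in the order $B_1,\ (B_1,B_2),\ B_2,\ (B_2,B_3),\dots$.
Shared options lie at their pair, and all other options of the run lie at their cell.
A station belongs to $O(\lambda)$ dyadic intervals of this list, and an initial segment of the list is a disjoint union of $O(\lambda)$ of them.
The vector of a private or shared option of item $i$ has four blocks:
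\begin{enumerate}
\item[(a)] the indicator of the dyadic intervals containing its station;
\item[(b)] the tensor product of (a) with the indicator of the groups containing $i$;
\item[(c)] for a shared option, $s_i$ in a coordinate reserved for its station;
\item[(d)] for a private option, $(s_{it})_{t\in B}$ in coordinates reserved for its cell.
\end{enumerate}
These have norms $O(\sqrt\lambda)$, $O(\sqrt{d\lambda})$, at most $1$, and at most $\sqrt W$.
Divide each block by twice its bound.
All other arcs get the zero vector.

Lemma~\ref{lem:flow} gives a random choice in which each option has probability equal to its mass.
In every outcome, the following quantities are within the stated errors of their expectations:
\begin{enumerate}
\item[(a)] the number of chosen options in an initial segment of stations, within $O(\lambda^2)\le\eps^2W$;
\item[(b)] the same number for the members of any group, within $O(\sqrt d\,\lambda^2)$;
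\item[(c)] the sum of $s_i$ over the chosen options at a pair, within $O(\lambda)\le\eps^2W$;
\item[(d)] for $t\in B$, the sum of $s_{it}$ over the chosen private options at $B$, within $O(\lambda\sqrt W)\le\eps W$.
\end{enumerate}
Special options add at most $1$ to (a) and (b).
The implied constants do not depend on $C_1$, so the inequalities hold once $C_1$ is large.

\paragraph{Step 4 (Assigning cells).}
Consider a pair $(B,B')$, and suppose $h$ items chose its shared options.
Let $k$ be the number of positions of the run up to the end of $B$, minus the number of items at stations of the run before $(B,B')$.
Then $\E h=f$ and $\E k=f/2$.
By (a) and \eqref{eq:f}, $|h-f|\le2\eps f$ and $|k-f/2|\le\eps f$.
In particular $|k/h-1/2|\le3\eps$.

Send the $k$ items with the smallest $\delta_i$ to $B$ and the others to $B'$.
Do this for all pairs.
The counts telescope, so every cell receives exactly $W$ items; for the last cell of a run this uses the exact total from Step~3.
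From now on, charge a shared item $c_{iB}$ or $c_{iB'}$ according to its cell.

We bound the resulting change in charge.
Let $\bar s$ be the mean of $s_i$ over the $h$ items.
By (c) and \eqref{eq:median}, $|\bar s|\le2\eps$.
The numbers
\[
y_i=\frac kh-\frac{s_i-\bar s}4=\frac12-\frac{s_i}4+\gamma,\qquad|\gamma|\le4\eps,
\]
lie in $[0,1]$ and sum to $k$.
Our choice is at least as cheap as sending each $i$ to $B$ to the extent $y_i$.
So the charge increases by at most
\[
\sum_i\Big(y_i-\frac12\Big)\delta_i
=\theta\Big(k-\frac h2\Big)+\sum_i\Big(\gamma-\frac{s_i}4\Big)(\delta_i-\theta)
\le\theta\Big(k-\frac h2\Big).
\]
The right side has expectation zero.
Thus the expected total charge is at most $\ip wY$.

\paragraph{Step 5 (Assigning positions).}
An item with a fixed or rough option takes that position, and its cost equals its charge.
Now fix a cell $B$ of a run.

Suppose first that no rough option was chosen in $B$.
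Let $I$ be its set of $W$ items, and let $\bar s_t=\frac1W\sum_{i\in I}s_{it}$.
By \eqref{eq:signs} and \eqref{eq:f}, the expectation of the sum in (d) has absolute value at most $2\eps W+1$.
At most $5\eps W+1$ members of $I$ did not choose a private option.
Together with (d), this gives $|\bar s_t|\le10\eps$.
By \eqref{eq:signs}, the matrix
\[
P_{it}=\frac1W\Big(1-\frac{s_{it}-\bar s_t}2\Big),\qquad i\in I,\ t\in B,
\]
is doubly stochastic.
Use a minimum-cost assignment of $I$ to $B$, which costs no more than $P$.
The rows of $P$ and $q$ both sum to $1$ on $B$.
Hence cost minus charge is at most
\begin{equation}\label{eq:gain}
\sum_{i\in I,\,t\in B}(P_{it}-q_{it})\tilde w_{it}
\le\frac{-1/2+6\eps}W\sum_{i\in I}\|\tilde w_i\|_B
\le-\frac1{4W}\sum_{i\in I}\|\tilde w_i\|_B.
\end{equation}

Suppose instead that a rough option was chosen in $B$.
This has probability at most $n^{-5}$.
It is the only special option chosen in the run, so the other $W-1$ items are heavy in $B$.
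Place them arbitrarily in the free positions.
Cost minus charge is at most $2\sum_{i\text{ heavy}}\|\tilde w_i\|_B$.

A heavy item chooses its private option, with no rough option chosen in $B$, with probability at least $(1-2\eps)n^{-3}-n^{-5}\ge n^{-3}/2$.
By \eqref{eq:gain}, the expectation of cost minus charge in $B$ is therefore at most
\[
\Big(2n^{-5}-\frac{n^{-3}}{8W}\Big)\sum_{i\text{ heavy}}\|\tilde w_i\|_B\le0,
\]
since $W\le n$.
Summing over cells gives $\E\ip wR\le\ip wY$.

\paragraph{Step 6 (Balance).}
Let $J$ be an initial interval of a run, ending in the cell $B$.
The items placed in $J$ differ from the items at stations before $B$ only by items placed in $B$.
Likewise, $Y(G_\ell,J)$ is within $W$ of the mass of the options of $G_\ell$ at those stations.
By (b), $|R(G_\ell,J)-Y(G_\ell,J)|\le O(\sqrt d\,\lambda^2)+2W$.
Every interval in a run is a difference of two initial intervals, so $R\in\mathcal F$ in every outcome.
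The cheapest outcome is the ranking we need. \qed

\subsection{Large Variance Gives Small Roughness}

It is convenient to use arrival times in place of scores.
Let $U_i$ be independent and uniform on $[0,1]$.
When $\rho_i=y$, put
\[
\Theta_i=\sum_j\big(\Pr[\rho_j>y]+U_i\Pr[\rho_j=y]\big).
\]
The $\Theta_i$ are independent, and sorting them in increasing order gives the original distribution over rankings.
Their distribution functions $F_i$ satisfy $\sum_iF_i(x)=x$ on $[0,n]$, and so are continuous.
Define
\[
m(x)=\sum_iF_i(x),\qquad V(x)=\sum_iF_i(x)(1-F_i(x)),\qquad V_0=\lceil C_2W^2\lambda\rceil=O(\lambda^5),
\]
where $C_2$ is a large absolute constant.
The next lemma does not assume $m(x)=x$, because we will apply it to conditional distributions.

\begin{lemma}\label{lem:rough}
Let $D$ be the marginal for independent arrival times with continuous distribution functions.
Let $J$ be an interval of $2W$ positions.
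Suppose some $x_0$ has $V(x_0)\ge V_0/5$ and $|m(x_0)-t|\le V(x_0)/4$ for all $t\in J$.
Then $r_J(D)\le n^{-6}$.
\end{lemma}

\begin{proof}
Row $i$ of $D$ is a mixture, over $x$, of the laws of $N=1+\sum_{j\ne i}\one[\Theta_j\le x]$.
By convexity, it suffices to show that each such law has roughness at most $n^{-7}$ on $J$.
Put $v=V(x_0)$ and $u=|m(x)-m(x_0)|$.
Since the $F_j$ are monotone, $|V(x)-v|\le u$.

If $u>v/2$, then $\E N$ is at distance at least $u/2-1$ from $J$, and $N$ has variance at most $3u$.
Bernstein's inequality gives $\Pr[N\in J]\le e^{-\Omega(u)}\le n^{-7}$.

If $u\le v/2$, then $V(x)\ge v/2$.
Generate each $\Theta_j$ by drawing two independent copies and picking one by a fair coin.
Given the copies, $N$ is a shift of $\mathrm{Bin}(k,1/2)$, where $k$ counts the items $j\ne i$ whose copies lie on opposite sides of $x$.
As $\E k\ge2V(x)-1/2$, we have $k\ge v/2$ except with probability $e^{-\Omega(v)}\le n^{-8}$.

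Fix copies with $k\ge v/2$.
If no point of $J$ is within $\sqrt{5k\lambda}$ of the conditional mean, the mass on $J$ is at most $2e^{-10\lambda}\le n^{-8}$.
Otherwise all of $J$ is within $\sqrt{5k\lambda}+2W$ of that mean.
Consecutive binomial probabilities have ratio $(k-j)/(j+1)$.
So any two probabilities on $J$ differ by a factor of at most
\[
\exp\big(O(W\sqrt{\lambda/k}+W^2/k)\big)\le1+\eps,
\]
because $k\ge C_2W^2\lambda/10$.
The roughness is then zero.
Averaging over the copies finishes the proof.
\end{proof}

\subsection{Conditioning at Times of Small Variance}\label{sec:cond}

Return to the normalization $m(x)=x$.
An integer $x\in[0,n]$ is a \emph{cut} if $V(x)\le V_0$.
Both $0$ and $n$ are cuts, and the cuts divide $[0,n]$ into \emph{segments}.

For each item, draw two independent copies of its arrival time and let $\Theta_i$ be one of them, picked by a fair coin.
Let $\omega_i$ be the unordered pair of segments containing the copies.
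Given $\omega=(\omega_i)_i$, the $\Theta_i$ are still independent, with continuous distribution functions $F_i^\omega$.
Define $m^\omega$, $V^\omega$, and $D^\omega$ from these.
Note that $\E D^\omega=D$.

For a cut $x$, let $M_x=\{i:F_i(x)\ge1/2\}$.
Item $i$ is a \emph{stray} at $x$ if it is in $M_x$ and has a copy after $x$, or is outside $M_x$ and has a copy before $x$.
The number $e_x$ of strays is determined by $\omega$.
Since $\min\{F,1-F\}\le2F(1-F)$,
\begin{equation}\label{eq:strays}
\big||M_x|-x\big|\le2V_0,\qquad\E e_x\le4V_0.
\end{equation}
Consider the following conditions, with a slack parameter $\kappa$:
\begin{align*}
&e_x\le8V_0+\kappa&&\text{for every cut }x,\\
&V^\omega(x)\ge V(x)/4-\kappa,\quad|m^\omega(x)-x|\le V(x)/100+\kappa&&\text{for every other integer }x\in[0,n].
\end{align*}
Call $\omega$ \emph{very good} if they hold with $\kappa=0$, and \emph{good} if they hold with $\kappa=2$.
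Changing at most two coordinates of a very good $\omega$ leaves it good.

Let $\beta$ be the probability that $\omega$ is not very good.
The variable $F_i^\omega(x)$ is the average of two independent $[0,1]$-valued variables with mean $F_i(x)$.
Its variance is thus at most $F_i(x)(1-F_i(x))/2$.
It follows that $\E V^\omega(x)\ge V(x)/2$, and that $m^\omega(x)$ has mean $x$ and variance at most $V(x)/2$.
Each of $e_x$, $V^\omega(x)$, and $m^\omega(x)$ is a sum of independent variables in $[0,1]$.
The Chernoff and Bernstein bounds give, for large $C_2$,
\begin{equation}\label{eq:beta}
\beta\le O(n)\,e^{-\Omega(V_0)}\le n^{-11}.
\end{equation}

A ranking is \emph{possible} under $\omega$ if it results from arrival times lying in the segments that $\omega$ allows.
Two rankings are \emph{close} if, for every $t$, their top $t$ sets share at least $t-3$ items.

\begin{lemma}\label{lem:good}
Let $\omega$ be good, let $R^0$ be possible under $\omega$, and let $S$ be a ranking close to $R^0$.
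Let $Y$ be a convex combination of $D^\omega$, $R^0$, and $S$, with weight at least $1-5n^{-7}$ on $D^\omega$.
Then Theorem~\ref{thm:smooth}, with suitable runs, decomposes $Y$ into rankings $R$ with $\dev(R,D)=O(V_0+\sqrt d\,\lambda^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Runs).}
Take the maximal sequences of two or more consecutive cells that contain no cut.
Let $J$ be the union of two adjacent cells in such a sequence, and let $x\in J$.
Goodness gives $V^\omega(x)\ge V(x)/5\ge V_0/5$.
For $t\in J$ it also gives
\[
|m^\omega(x)-t|\le V(x)/100+2+2W\le V^\omega(x)/4.
\]
By Lemma~\ref{lem:rough}, $r_J(Y)\le n^{-6}+5n^{-7}|J|\le n^{-5}$.
So these sequences are runs of $Y$.
Every position outside them, and the first position of each, is within $2W$ of a cut.
Let $R$ be any ranking in the decomposition from Theorem~\ref{thm:smooth}.

\emph{Step 2 (Comparing $R$ with $Y$).}
Fix a cut $x$ and put $t_x=\min\{n,|M_x|+e_x\}$.
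Given $\omega$, the non-strays in $M_x$ arrive by time $x$, and at most $t_x$ items do so in total.
These non-strays are therefore in the top $t_x$ of every possible ranking.
All but three of them are in the top $t_x$ of $S$.
Thus there is a set $K$ of at least $t_x-2e_x-3$ items whose rows of $Y$ are supported on $[t_x]$.
The same rows of $R$ must be supported there.
So both $R(G_\ell,[t_x])$ and $Y(G_\ell,[t_x])$ lie between $|K\cap G_\ell|$ and $|K\cap G_\ell|+2e_x+3$.

The difference $R(G_\ell,[t])-Y(G_\ell,[t])$ changes by at most $1$ when $t$ does, and $|t_x-x|=O(V_0)$.
Hence this difference is $O(V_0)$ outside the runs and at the start of each run.
By Theorem~\ref{thm:smooth}, it is $O(V_0+\sqrt d\,\lambda^2)$ everywhere.

\emph{Step 3 (Comparing $Y$ with $D$).}
The prefix counts of $Y$ and $D^\omega$ differ by at most $1$.
Fix $t$ and consecutive cuts $x\le t\le x'$.
Give each item of $C=M_{x'}\setminus M_x$ an independent time $\Theta_i^*$, drawn from $F_i$ conditioned on the segment $(x,x']$.
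Let $t^*$ be the point of $[\,|M_x|,|M_{x'}|\,]$ nearest to $t$.
By \eqref{eq:strays}, $|t-t^*|\le2V_0$.
Let $T^*$ consist of $M_x$ and the first $t^*-|M_x|$ items of $C$ in the order $\Theta^*$.
The law of $T^*$ does not depend on $\omega$.

Now condition on any $\omega$, good or not.
Let $X$ be the set of strays at $x$ or $x'$, and let $T$ be the top $t$ under $\Theta$.
For $i\in C\setminus X$, both copies lie in $(x,x']$, so we may couple $\Theta_i=\Theta_i^*$.
Outside $X$, the items of $M_x$ arrive first, then those of $C$, and then the rest.
Thus $T\setminus X$ and $T^*\setminus X$ are initial segments of the same order.
Their sizes differ by at most $|X|+2V_0$.
Hence
\[
\big|D^\omega(G_\ell,[t])-\E|T^*\cap G_\ell|\big|\le2(e_x+e_{x'})+2V_0.
\]
The right side is $O(V_0)$ for good $\omega$, and by \eqref{eq:strays} its average over all $\omega$ is also $O(V_0)$.
Since $\E D^\omega=D$, we get $|D^\omega(G_\ell,[t])-D(G_\ell,[t])|=O(V_0)$ for good $\omega$.
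\end{proof}

\subsection{Absorbing One Ranking}

Write $R(\Theta)$ for the ranking given by the arrival times $\Theta$.
For sets $A\subseteq[n]$ with $|A|\le2$, define weights $\nu_\emptyset=3n^2$ and $\nu_A=n$ otherwise.
Let $\Gamma=1+\sum_A\nu_A\le n^3$.

\begin{lemma}\label{lem:absorb}
Let $\Theta$ and $\Theta^0$ be vectors of arrival times with $2n$ distinct entries.
Let $\Theta^A$ agree with $\Theta$ on $A$ and with $\Theta^0$ elsewhere.
One can find in polynomial time rankings $S_1,\dots,S_\Gamma$, each close to $R(\Theta^0)$, with
\begin{equation}\label{eq:absorb}
R(\Theta)+\sum_{|A|\le2}\nu_AR(\Theta^A)=S_1+\dots+S_\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Rename the items so that $R(\Theta^0)$ is the identity matrix $\mathrm{Id}$.
View a ranking as a digraph on $[n]$, with an arc from each moved item to its position.
Boundary $t$ separates $t$ from $t+1$.
A ranking is close to $\mathrm{Id}$ if it crosses each boundary at most three times in each direction.
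Each $R(\Theta^A)$ is close to $\mathrm{Id}$, because changing one arrival time replaces at most one item in any prefix.

Call $R(\Theta^A)$ a \emph{connector} if its digraph is one cycle through all the points of an interval, crossing each boundary inside that interval once in each direction.
Every $R(\Theta^{\{j\}})\ne\mathrm{Id}$ is a connector.

We claim that each boundary $t$ crossed by $R(\Theta)$ is crossed by a connector.
There are items $j\le t<j'$ with $\Theta_{j'}<\Theta_j$.
If neither $R(\Theta^{\{j\}})$ nor $R(\Theta^{\{j'\}})$ crosses $t$, then
$\Theta^0_t<\Theta_{j'}<\Theta_j<\Theta^0_{t+1}$.
In that case $R(\Theta^{\{j,j'\}})$ is the connector
\[
j\to t+1\to t+2\to\dots\to j'\to t\to t-1\to\dots\to j.
\]
This proves the claim.

Choose an inclusion-minimal family $\mathcal C$ of connectors crossing all the boundaries that $R(\Theta)$ crosses.
Among three intervals with a common boundary, one is covered by the other two.
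So the multigraph $H$ formed by the arcs of $\mathcal C$ crosses each boundary at most twice in each direction.
In particular, it has at most $4n$ arcs.

The two points next to a boundary crossed by a connector lie on that connector.
Hence, for each arc $i\to t$ of $R(\Theta)$, there is a simple directed path in $H$ from $t$ to $i$.
The arc and the path form a cycle that crosses each boundary at most three times in each direction.
There are at most $n$ such paths, so they can be removed from $n$ copies of $H$.
Their union has equal in-degree and out-degree at every node, because $R(\Theta)$ does.
The remaining arcs therefore split into at most $2n^2$ simple cycles of $H$.

We have split the arcs of $R(\Theta)$ and $nH$ into at most $3n^2$ cycles.
Each is a ranking $S$ close to $\mathrm{Id}$, and as matrices
\[
(R(\Theta)-\mathrm{Id})+n\sum_{R'\in\mathcal C}(R'-\mathrm{Id})=\sum_S(S-\mathrm{Id}).
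\]
Since $\nu_\emptyset=3n^2$, the left side of \eqref{eq:absorb} is the sum of these rankings $S$, the unused rankings $R(\Theta^A)$, and a nonnegative number of copies of $\mathrm{Id}$.
Comparing row sums shows that there are $\Gamma$ terms.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:finish}

A \emph{sample} is $\xi=(\omega_i,\Theta_i)_{i\in[n]}$, drawn as in Section~\ref{sec:cond}.
Its $n$ coordinates are independent.
We call it good or very good according to its $\omega$, and \emph{bad} if it is not good.
Let $\beta'\le\beta$ be the probability of a bad sample, and let $\eta=n^{-7}$.
We need two experiments for a given sample $\xi$.

\emph{The test.}
Draw a fresh sample $\xi'$, and a set $A$ with probability $\nu_A/(\Gamma-1)$.
Exchange the coordinates in $A$ between $\xi$ and $\xi'$.
The test succeeds if the modified $\xi$ is very good and the modified $\xi'$ is bad.
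Let $\phi(\xi)$ be its success probability.
Success requires that the original $\xi$ is good and the original $\xi'$ is not very good.
So $\phi(\xi)\le\beta$ always, and $\phi(\xi)=0$ for bad $\xi$.

\emph{The replacement.}
Draw a fresh sample conditioned on being bad.
Apply Lemma~\ref{lem:absorb} with its times as $\Theta$ and the times of $\xi$ as $\Theta^0$.
Let $S$ be uniform among $S_1,\dots,S_\Gamma$.
(If $\beta'=0$, set $S=R(\xi)$.)

Apply \eqref{eq:absorb} to two independent samples.
Multiply by the indicator that the one supplying $\Theta$ is bad and the one supplying $\Theta^0$ is very good, and take expectations.
Exchanging coordinates preserves the joint law of two independent samples.
Therefore
\begin{equation}\label{eq:identity}
(1-\beta)\,\E[\one_{\rm bad}R(\xi)]+(\Gamma-1)\,\E[\phi(\xi)R(\xi)]=\Gamma\beta'\,\E[\one_{\rm very\ good}\,S].
\end{equation}

\paragraph{The corrected matrix.}
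Draw $\xi$.
If it is bad, put $Z=0$.
Otherwise draw independent bits $b_1,b_2,b_3$ with means
\[
2\beta,\qquad(\Gamma-1)\phi(\xi)/\eta,\qquad\Gamma\beta'/\eta.
\]
By \eqref{eq:beta}, all three means are at most $1/2$.
With $S$ drawn independently of the bits, put
\begin{equation}\label{eq:Z}
Z=\Big(1-\eta-\frac{b_1}2\Big)D^\omega+\eta(1-b_2)R(\xi)+\eta\,b_3\one_{\rm very\ good}\,S.
\end{equation}
Since $D^\omega=\E[R(\xi)\mid\omega]$, Equation~\eqref{eq:identity} gives
\[
\E Z=(1-\beta)\,\E[\one_{\rm good}R(\xi)]-(\Gamma-1)\,\E[\phi(\xi)R(\xi)]+\Gamma\beta'\,\E[\one_{\rm very\ good}\,S]=(1-\beta)D.
\]

\paragraph{The marginal is exact.}
All rows and columns of $Z$ have the same sum $z\le2$, and $\E z=1-\beta$.
Accept with probability $z/2$, and otherwise restart.
The accepted matrix $Y=Z/z$ has expectation $\E Z/\E z=D$.
So a ranking drawn from a decomposition of $Y$ has marginal $D$.

\paragraph{Every output has small deviation.}
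An accepted sample is good.
The weight of $R(\xi)$ and $S$ in $Y$ is at most $2\eta/(1/2-\eta)\le5n^{-7}$.
By Lemma~\ref{lem:good}, every output has deviation $O(V_0+\sqrt d\,\lambda^2)=O(\lambda^5+\sqrt d\,\lambda^2)$.

\paragraph{Running time.}
Suppose the score distributions are finite and rational.
Then all $F_i$ and $F_i^\omega$ are piecewise linear, with polynomially many rational breakpoints.
Goodness can be checked exactly.
The entry $D^\omega_{it}$ is the coefficient of $y^{t-1}$ in
\[
\int\prod_{j\ne i}\big(1-F_j^\omega(x)+yF_j^\omega(x)\big)\,dF_i^\omega(x),
\]
which can be computed exactly in polynomial time.
Arrival times are only compared with one another and with breakpoints, so their digits can be drawn as needed.

The means of $b_1,b_2,b_3$ need not be computed.
Each has the form $C\pi$, where $1<C\le n^{10}$ is known, $C\pi\le1/2$, and we can flip a coin of bias $\pi$ in expected polynomial time.
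Under these conditions, Huber's Bernoulli factory \cite{Hub16} produces an exact flip of bias $C\pi$ from an expected $O(C)$ flips of bias $\pi$.

Drawing a bad sample takes $1/\beta'$ trials in expectation.
It is needed only when $b_3=1$, which has probability $\Gamma\beta'/\eta$.
So it contributes at most $\Gamma/\eta$ expected trials per round.
Each round is accepted with probability $(1-\beta)/2$, and the final decomposition takes expected polynomial time by Theorem~\ref{thm:smooth}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Dependent scores.}
This is a longer version of the cycle examples in \cite{CSV18,GMDL23}.
Let $n=2k$, with groups $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$.
On heads, the scores put $a_j$ in position $j$ and $b_j$ in position $k+j$.
On tails, they put $a_j$ in position $k+j$ and $b_j$ in position $1+(j\bmod k)$.
The support of $D$ is a single cycle in the item--position graph.
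So these two rankings are the only ones available.
Their top $k$ contain $k$ and $0$ members of the first group, against an expectation of $k/2$.

\paragraph{Overlapping groups.}
Give $d$ items independent, identically distributed scores that exceed all the other scores.
Let $H$ be a $d\times d$ Hadamard matrix with columns indexed by these items, and let $G_\ell=\{i:H_{\ell i}=1\}$.
In any ranking supported by $D$, the top $d/2$ is a subset $T$ of these items.
Let $\chi\in\{\pm1\}^d$ equal $1$ exactly on $T$.
Then $(H\chi)_\ell=4(|T\cap G_\ell|-|G_\ell|/2)$ and $\|H\chi\|^2=d^2$.
So some group deviates by at least $\sqrt d/4$. \qed

\section{Limitations and Conclusion}\label{sec:limits}

For rankings by independent random scores, group fairness in expectation can be turned into group fairness in every draw, up to an additive $O(\lambda^5+\sqrt d\,\lambda^2)$.
No item--position probability has to change.

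The result is asymptotic.
The constants and the power of the logarithm are large, and the sampler uses the ellipsoid method, so we make no claim of practicality for short lists.
We do not know whether a constant error is possible for two groups.
For continuous models such as Gaussian scores and Plackett--Luce, we prove existence; the running time is proved only for finite rational score distributions.

The theorem implements a given independent-score policy.
It does not optimize over the relaxed constraints of \cite{SKJ21,GMDL23}, which require only a fraction of each merit-based probability and whose solutions need not come from independent scores.
Finally, it preserves rank distributions but not pairwise comparisons.
Example~\ref{ex} shows that some departure from the orders produced by the scores is unavoidable, and it would be useful to know how little suffices.

\end{document}
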